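\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,booktabs,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\x}{\bm{x}}
\newcommand{\z}{\bm{z}}
\newcommand{\uu}{\bm{u}}
\newcommand{\hg}{\hat{\bm{g}}}
\newcommand{\up}{\mathsf{up}}
\newcommand{\down}{\mathsf{down}}
\newcommand{\wait}{\mathsf{wait}}

\title{Communication Compression without Feedback:\\ The Optimal Rate of Decentralized Training on Every Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A training system can save communication by letting nodes talk only to their neighbors and by compressing what they send. Tang et al.\ (2018) showed that the two can be combined at the rate $O(1/\sqrt{nT})$, for $n$ nodes and $T$ rounds, provided that the compression is mild. The fastest later methods allow aggressive compression, and they all rely on {\em feedback}: the sender sees its own compression error and corrects it. We ask: {\em what is the best rate on a given network, and is feedback needed to reach it?}

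We answer both questions up to absolute constants. On every strongly connected directed graph of diameter $D$, with unbiased compression of any variance $\omega$, the minimax rate for smooth non-convex objectives is
\[
\frac{\sigma}{\sqrt{nT}}+\frac1T\left((1+\omega)D+\frac{\log n}{\log(1+1/\omega)}\right).
\]
Our algorithm attains it without feedback and with messages of norm at most one. It needs no bound on data heterogeneity, no independence between compressors, and smoothness of the global objective only. The lower bound holds for all randomized algorithms, including those with feedback and unbounded messages.
\end{abstract}

\section{Introduction}

Compression is harder to use in a decentralized network than with a parameter server, because errors in the exchanged models accumulate. Tang, Gan, Zhang, Zhang and Liu \cite{tang} proposed two remedies. Difference compression (DCD-PSGD) converges when the relative error is small compared with the spectral gap. Extrapolation compression (ECD-PSGD) tolerates any bounded noise, but it amplifies the transmitted increments over time and loses a logarithm in the leading term. Both rates contain a term of order $T^{-2/3}$ that grows with the heterogeneity of the data.

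Most later progress builds on difference compression or error compensation. In these methods the sender must know exactly what its neighbors received. This holds for a software quantizer on a reliable link. It fails if packets are lost without notice, if a message is quantized again in transit, or if the link is analog. We show that in the minimax sense this knowledge is worth at most a constant factor, and we obtain a faster rate than those known with it.

\paragraph{Problem Formulation.}
There are $n\ge2$ nodes on a strongly connected directed graph $G$, and they solve
\begin{equation}\label{eq:main}
\min_{\x\in\R^N} f(\x)=\frac1n\sum_{i=1}^n f_i(\x),\qquad f_i(\x)=\E_{\xi\sim\mathcal D_i}F_i(\x;\xi).
\end{equation}
In one {\em round}, each node evaluates at most one stochastic gradient, on a fresh sample, and then sends at most one vector $\z\in\R^N$. Each of its out-neighbors receives a compressed version $\bm C(\z)$. The sender does not observe $\bm C(\z)$, and different neighbors may receive different versions. After $T$ rounds, node $i$ outputs a point $\x^{(i)}_{\rm out}$. The nodes know $G$, $T$, a common initial point $\x_0$, and the constants in Assumption~\ref{ass}. Other local computation is not counted.

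\paragraph{Summary of Technical Contributions.}
Define
\begin{equation}\label{eq:rate}
\Lambda:=(1+\omega)D+\frac{\ln n}{\ln(1+1/\omega)},\qquad
\mathcal R:=\min\left\{L\Delta,\ \sigma\sqrt{\frac{L\Delta}{nT}}+\frac{\Lambda L\Delta}{T}\right\}.
\end{equation}
We give an algorithm with $\E\|\nabla f(\x^{(i)}_{\rm out})\|^2\lesssim\mathcal R$ at every node, in every dimension (Theorem~\ref{thm:upper} and Corollary~\ref{cor:rate}). It covers both noise models of \cite{tang}. It removes their threshold on the compression error, their $T^{-2/3}$ term and their factor $\log T$. For a network of spectral gap $g$, it reduces the best transient time known to us, $n^3(1+\omega)^4/g^4$ \cite{cedef}, to $n(1+\omega)^2\log^2 n/g$.

We then prove that on every graph and for every $\omega>0$, no algorithm can improve on $\mathcal R$ by more than a constant (Theorem~\ref{thm:lower}). On rings, and on grids and tori of fixed dimension, this remains true with $L$-smooth local objectives, bounded heterogeneity and independent compressors.

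\paragraph{Definitions and notations}
\begin{itemize}
\item $D$ is the diameter of $G$, the largest directed distance between two nodes.
\item $\|\cdot\|$ is the Euclidean norm, and $|S|$ is the length of a list $S$.
\item $a\lesssim b$ means $a\le cb$ for an absolute constant $c$.
\item $W$ is a symmetric doubly stochastic matrix supported on $G$, with eigenvalues $1=\lambda_1\ge\dots\ge\lambda_n$. We put $\rho=\max\{|\lambda_2|,|\lambda_n|\}$ and $g=1-\lambda_2$. These appear only in comparisons.
\item The {\em transient time} is the number of rounds after which the rate is $O(1/\sqrt{nT})$, with $L,\Delta,\sigma$ regarded as positive constants.
\end{itemize}

\section{Related work}

\paragraph{Decentralized stochastic gradient descent}
Linear speedup for D-PSGD was shown in \cite{lian}. Without compression, Lu and De Sa \cite{detag} and Yuan et al.\ \cite{yuan} gave lower bounds and nearly optimal methods that spend many rounds on each minibatch. Aggregation along spanning trees is used in \cite{relay,tr}. Tyurin \cite{tyurin} finds the optimal time under bandwidth limits, up to logarithms and for zero-respecting methods. His bounds also need only the global objective to be smooth, but his links deliver real coordinates exactly.

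\paragraph{Compression with feedback}
CHOCO-SGD \cite{choco} removed the threshold of DCD-PSGD. It was followed by CEDAS \cite{cedas}, MoTEF \cite{motef} and CED-EF \cite{cedef}, which is the closest result in rate (Table~\ref{tab}). Several of these also handle biased compressors, which we do not treat. For a parameter server, Huang et al.\ \cite{neolithic} obtained nearly optimal rates by compressing each minibatch gradient over several rounds.

\paragraph{Noisy links}
With bounded additive noise, damping the consensus step gives the non-convex rate $T^{-1/3}$ \cite{quantimed}. Saha et al.\ \cite{saha} study convex problems over noisy links. Their rate is $T^{-1/4}$ at constant transmit power, and they list the non-convex case as open.

\paragraph{Modular quantization}
Sending a residue and decoding it near a known reference is the idea behind Moniqua \cite{moniqua} and the lattice quantizers of Davies et al.\ \cite{davies}. Recovering a sum from linear hashes of its terms goes back to K\"orner and Marton \cite{km}. We use both ideas. What we add is a hierarchy of references that limits the damage of a wrong decoding. This is needed because the gradient noise has only two moments.

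\paragraph{Interactive coding}
Tree codes are due to Schulman \cite{schulman}, and were applied to consensus over erasure channels in \cite{sh}. Rajagopalan and Schulman \cite{rs} simulate any protocol on a noisy network, with an overhead logarithmic in the maximum degree. For general protocols with binary messages, a growing overhead is unavoidable on a star \cite{begh}. Our simulation follows \cite{rs}, including the undo action and the charging of delay to errors along a path in space and time. What we add is an arrangement of the training protocol with so few such paths that the overhead is constant on every graph.

\section{Preliminary: difference and extrapolation compression}

The analysis in \cite{tang} assumes that each $f_i$ is $L$-smooth, that $\frac1n\sum_i\|\nabla f_i-\nabla f\|^2\le\zeta^2$ everywhere, and that compressions are unbiased and independent. It bounds the mean squared gradient at the network average, treating $L,\Delta,\rho$ as constants.

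In DCD-PSGD, a node compresses the change of its model. The node and its neighbors then add the same compressed vector to their copies of that model. Suppose that $\|\bm C(\z)-\z\|\le\alpha\|\z\|$ and $2(1-\lambda_n)\alpha<1-\rho$. Theorem~1 and Corollary~2 of \cite{tang} state the rate
\begin{equation}\label{eq:dcd}
\frac{\sigma}{\sqrt{nT}}+\frac{\zeta^{2/3}}{T^{2/3}}+\frac1T.
\end{equation}
In ECD-PSGD, a node sends $(1-t/2)\x_{t-1}+(t/2)\x_t$ at iteration $t$. Suppose that $\E\|\bm C(\z)-\z\|^2\le\tilde\sigma^2/2$ for all $\z$. Theorem~3 and Corollary~4 of \cite{tang} state the rate
\begin{equation}\label{eq:ecd}
\left(1+\frac{\tilde\sigma^2\log T}{n}\right)\left(\frac{\sigma}{\sqrt{nT}}+\frac{\zeta^{2/3}}{T^{2/3}}\right)+\frac{1+\tilde\sigma^2\log T}{T}.
\end{equation}

\section{Quantized, Decentralized Algorithms without Feedback}

We first describe an optimizer whose only communication is the addition of short integers over the network. We then show how to carry out these additions through the compressor.

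\begin{assumption}\label{ass}
The following hold for some $L,\Delta,\omega>0$ and $\sigma\ge0$.
\begin{enumerate}
\item \textbf{Smooth global objective:} Each $f_i$ is differentiable, $\nabla f$ is $L$-Lipschitz, and $f(\x_0)-\inf f\le\Delta$.
\item \textbf{Bounded variance:} Each fresh sample is independent of the past and of the other samples. For all $i$ and $\x$, $\E\nabla F_i(\x;\xi)=\nabla f_i(\x)$ and $\E\|\nabla F_i(\x;\xi)-\nabla f_i(\x)\|^2\le\sigma^2$.
\item \textbf{Unbiased compression on the unit ball:} If a vector with $\|\z\|\le1$ is sent, then each received version satisfies $\E\bm C(\z)=\z$ and $\E\|\bm C(\z)-\z\|^2\le\omega$. The expectations are conditional on the whole history up to the moment of sending.
\end{enumerate}
\end{assumption}

The two noise models of \cite{tang} are the cases $\omega=\alpha^2$ and $\omega=\tilde\sigma^2/2$. The errors within a round may be arbitrarily correlated, and their law may depend on the past. We use the parameters
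\begin{equation}\label{eq:par}
q=\left\lceil\tfrac13\log_2(1+1/\omega)\right\rceil,\qquad
\tau=D+\left\lceil\frac{\log_2n}{q}\right\rceil,\qquad
m_0=6000\lceil128(1+\omega)\rceil.
\end{equation}
A {\em symbol} is an element of $\Sigma=\{0,\dots,2^{qN}-1\}$.

\subsection{Modular compression approach}

Local gradients may be huge and may change abruptly. Their average changes slowly, since $f$ is smooth. The nodes therefore add up hashes of their rounded gradients, and decode the sum near an earlier one.

For each integer $\nu\ge0$, put
\[
b_\nu=10(\nu+1)\tau,\qquad \mathcal B_\nu=\{\uu\in\Z^N:\|\uu\|\le2^{\nu+1}n\sqrt N\}.
\]
Fix an additive map $h_\nu$ from $\Z^N$ to the integers modulo $|\Sigma|^{b_\nu}$ that is injective on $\mathcal B_\nu$ (Lemma~\ref{lem:hash}).

If the reference were always the previous sum, one outlier could corrupt all later estimates. We choose it as follows. Let there be $K=2^J\ge2$ iterations. For $1\le k<K$, the {\em level} $\nu_k$ is the largest $\nu$ such that $2^\nu$ divides $k$, and $\nu_0=J$. The reference of iteration $k$ is iteration $\pi(k)=k-2^{\nu_k}$. Iterations of high level use larger batches and longer hashes. They are rare, so the total cost grows only by a constant factor. The result is modular compression PSGD, Algorithm~\ref{alg:mc}.

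\begin{algorithm}[ht]
\caption{MC-PSGD}\label{alg:mc}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $\x_0$, $K=2^J$, batch size $B$. Set $\epsilon=\sqrt{L\Delta/K}$, $\gamma=\epsilon/L$, $\hat\uu_{-K}=\bm0$.
\FOR{$k=0,\dots,K-1$, with $\nu=\nu_k$}
\STATE Node $i$ averages $(\nu+1)^2B$ stochastic gradients at $\x_k$ to get $\bm g^{(i)}_k$.
\STATE Node $i$ rounds $\sqrt N\bm g^{(i)}_k/\epsilon$ to a nearest point $\uu^{(i)}_k\in\Z^N$.
\STATE All nodes obtain $H_k=\sum_ih_\nu(\uu^{(i)}_k)$ modulo $|\Sigma|^{b_\nu}$.
\STATE Find $\uu\in\mathcal B_\nu$ with $h_\nu(\hat\uu_{\pi(k)}+\uu)=H_k$. If there is none, take $\uu=\bm0$.
\STATE Set $\hat\uu_k=\hat\uu_{\pi(k)}+\uu$ and $\hg_k=\epsilon\hat\uu_k/(n\sqrt N)$.
\STATE Set $\x_{k+1}=\x_k-\gamma\hg_k/\|\hg_k\|$, with no move if $\hg_k=\bm0$.
\ENDFOR
\STATE {\bfseries Output:} $\hat\x$, drawn uniformly by node 1 from the $K/2$ iterates with the smallest $\|\hg_k\|$ (ties broken by index).
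\end{algorithmic}
\end{algorithm}

\subsection{Tree coding approach}

Fix a shortest-path tree directed toward node 1 and another directed away from it. Each node $i$ runs two processes, $\up_i$ and $\down_i$. Node 1 also runs a delay line $\wait_1,\dots,\wait_\tau$. The processes form a directed graph $\mathcal H$ with the following arcs:
\begin{itemize}
\item $\up_j\to\up_i$ for each arc $j\to i$ of the inward tree;
\item $\up_1\to\wait_1\to\dots\to\wait_\tau\to\down_1$;
\item $\down_i\to\down_j$ for each arc $i\to j$ of the outward tree;
\item $\down_i\to\up_i$ for each $i$.
\end{itemize}
In one {\em step} of a protocol on $\mathcal H$, each process reads the symbols that its in-neighbors emitted in the previous step, computes, and emits one symbol. The reading in the first step is blank. A process $\up_i$ may evaluate $m$ stochastic gradients per step. With $B=m\tau$, Algorithm~\ref{alg:mc} is such a protocol with $M=130K\tau$ steps (Lemma~\ref{lem:schedule}).

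Repeating every symbol until an error anywhere is unlikely would cost a factor logarithmic in $nT$. Algorithm~\ref{alg:tmc}, tree-coded MC-PSGD, lets errors occur and undoes their effects. It works in {\em slots} of $2m$ rounds, with $m$ rounds for computing and $m\ge m_0$ for sending. In each slot a process takes one {\em action}: it emits a symbol, withdraws its last symbol, or holds. It announces its actions with the tree code of Lemma~\ref{lem:tree}, at one {\em letter} of ten symbols per slot. The delay line makes every cycle of $\mathcal H$ long, which limits the number of routes along which errors can add up.

\begin{algorithm}[ht]
\caption{TMC-PSGD, as run by a process $v$ of $\mathcal H$}\label{alg:tmc}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} The $M$-step protocol for Algorithm~\ref{alg:mc}, extended by emitting zeros after step $M$.
\STATE Start with an empty list $S_v$ of readings, and an empty string $\hat O_{uv}$ for each in-neighbor $u$.
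\FOR{slots $t=1,\dots,2M$}
\STATE Form the target list $S^+$ of length $1+\min_u|\hat O_{uv}|$. Its first entry is blank, and entry $s+1$ consists of the $s$-th symbols of the strings $\hat O_{uv}$.
\STATE If $S_v=S^+$, the action is \textsf{hold}. If $S_v$ is a proper prefix of $S^+$, append the next entry of $S^+$ and execute that step; the action is the emitted symbol. Otherwise delete the last entry of $S_v$; the action is \textsf{undo}.
\STATE Store the state and symbol produced for each list. If a list recurs, reuse them instead of executing the step again.
\STATE Send letter $t$ of the encoded action sequence, using Lemma~\ref{lem:symbol}.
\STATE For each $u$, find a sequence of $t$ actions whose encoding is closest in Hamming distance to the letters received from $u$. Replay it to get $\hat O_{uv}$, ignoring \textsf{undo} on an empty string.
\ENDFOR
\STATE {\bfseries Output:} $\x^{(i)}_{\rm out}$ is the output stored for the first $M$ entries of $S_{\up_i}$, or $\x_0$ if that list is shorter.
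\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass} hold, let $K\ge2$ be a power of two, and let $m\ge m_0$ be an integer. Algorithm~\ref{alg:tmc} takes $520Km\tau$ rounds, uses no feedback, and sends only vectors of norm at most one. For every node $i$,
\[
\E\|\nabla f(\x^{(i)}_{\rm out})\|^2\le\frac{1600L\Delta}{K}+\frac{12200\,\sigma^2}{nm\tau}.
\]
The same bound holds at the average of the outputs. All outputs are equal with probability at least $1-2^{-260K\tau}$.
\end{theorem}

Balancing the two terms for a budget of $T$ rounds gives the rate \eqref{eq:rate}.

\begin{corollary}\label{cor:rate}
Let $K_*=\min\{T/(520m_0\tau),\sqrt{nTL\Delta}/\sigma\}$. If $K_*<2$, output $\x_0$. Otherwise run Algorithm~\ref{alg:tmc} with the largest power of two $K\le K_*$ and with $m=\lfloor T/(520K\tau)\rfloor$. This takes at most $T$ rounds, and for every $i$,
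\[
\E\|\nabla f(\x^{(i)}_{\rm out})\|^2\lesssim\mathcal R\le
\sigma\sqrt{\frac{L\Delta}{nT}}+\left((1+\omega)D+\frac{\ln n}{\ln(1+1/\omega)}\right)\frac{L\Delta}{T}.
\]
\end{corollary}

\paragraph{Linear speedup}
The leading term involves neither the graph nor the compressor, and the transient time is $O(n\Lambda^2)$. Lemma~\ref{lem:gap} gives $\Lambda\lesssim(1+\omega)\log n/\sqrt g$, which leads to Table~\ref{tab}. On a ring our transient time is $n^3(1+\omega)^2$, against $n^{11}(1+\omega)^4$ for CED-EF.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Method & Transient time & Feedback & Smoothness\\
\midrule
CHOCO-SGD (bounded gradients) & $n^3(1+\omega)^4/g^8$ & needed & each $f_i$\\
MoTEF & $n^3(1+\omega)^4/g^{10}$ & needed & each $f_i$\\
CEDAS & $n^3(1+\omega)^6/g^4$ & needed & each $f_i$\\
CED-EF & $n^3(1+\omega)^4/g^4$ & needed & each $f_i$\\
Corollary~\ref{cor:rate} & $n(1+\omega)^2\log^2n/g$ & none & $f$ only\\
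\bottomrule
\end{tabular}
\caption{Non-convex transient times. The first four rows are taken from \cite[Table~1]{cedef}, with contraction parameter $1/(1+\omega)$.}\label{tab}
\end{table}

\paragraph{Consistency with uncompressed training}
If $\omega\le n^{-1/D}$, then $\Lambda\le3D$. The rate is then $\sigma/\sqrt{nT}+D/T$, which matches the lower bound of \cite{detag} for exact communication.

\paragraph{Comparison with DCD-PSGD and ECD-PSGD}
In contrast to \eqref{eq:dcd}, every finite $\alpha$ is allowed, and $\zeta$ does not appear even inside a logarithm. In contrast to \eqref{eq:ecd}, the compression noise leaves the leading term and no $\log T$ remains. The model behind \eqref{eq:ecd} also allows messages to be scaled up. Scaling by the fixed factor $\tilde\sigma\sqrt n$ gives $\omega=1/(2n)$, and hence the uncompressed rate.

\section{Lower Bounds}

\subsection{Optimality on every network}

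Here we allow any randomized algorithm in the round model. It may use shared randomness, send vectors of any norm, and observe what its neighbors received.

\begin{theorem}\label{thm:lower}
Fix $G$, $L,\Delta,\omega>0$, $\sigma\ge0$, $T\ge1$ and a node $i$.
\begin{enumerate}
\item[(a)] There is a dimension $N$ such that every algorithm has $\E\|\nabla f(\x^{(i)}_{\rm out})\|^2\ge c\mathcal R$ on some instance satisfying Assumption~\ref{ass}. The constant $c>0$ is absolute. The compressor is unbiased and satisfies $\E\|\bm C(\z)-\z\|^2\le\omega\|\z\|^2$ for all $\z$.
\item[(b)] Suppose that, for some $\kappa\ge2$, all out-degrees are at most $\kappa$, and there are two sets of at least $n/\kappa$ nodes whose distance in each direction is at least $D/\kappa$. Then (a) holds, with $c$ depending only on $\kappa$, on an instance in which every $f_j$ is $L$-smooth, $\zeta^2\le L\Delta$, and compressions are independent across nodes and rounds.
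\end{enumerate}
\end{theorem}

The proof uses a chain function in the manner of Carmon et al.\ \cite{carmon}. Part (b) splits the chain between two distant sets, as in \cite{scaman,detag}. Part (a) distributes it by additive secret sharing. Each link of the chain can then be found only after {\em every} node has been heard. The two terms of $\Lambda$ are the time to cross the graph and the time to hear from the last node.

\subsection{Discussion}

The results concern rounds and stochastic gradients. The constants are large and the decoders, as described, use exhaustive search. We report no experiments and do not claim that the method is practical in this form. It also needs the graph in advance, whereas gossip methods need only local weights and the spectral gap.

Optimality is in the worst case over objectives, compressors and dimension. Nearly identical data or a particular compressor may permit a better rate. So may smooth local objectives with independent compressors, on graphs outside part (b).

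\section{Conclusion}

We determined the minimax rate of decentralized non-convex training under Assumption~\ref{ass}, up to absolute constants, for every strongly connected network and every compression variance. The rate can be reached when the sender never learns what was received and the local objectives are arbitrarily heterogeneous. Reaching it with fast decoders and small constants remains open.

\newpage
\appendix
\begin{center}{\Large\bf Supplemental Materials: Proofs}\end{center}

\paragraph{Proof organization}
Section~\ref{sec:sim} shows that any protocol on $\mathcal H$ survives the compression noise. Section~\ref{sec:mc} analyzes Algorithm~\ref{alg:mc} with exact sums. Section~\ref{sec:tmc} combines the two, and Section~\ref{sec:low} proves the lower bound. The only result used without proof is the single-machine lower bound of \cite{arjevani}, which is stated where it is needed.

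\paragraph{Notations}
We write $\operatorname{lcp}(S,S')$ for the length of the longest common prefix of two lists. By \eqref{eq:par}, $q\ge1$, $\tau\ge D+1$ and $n\le2^{q\tau}$.

\section{General bound for protocols with compression noise}\label{sec:sim}

\subsection{Sending letters and encoding actions}

\begin{lemma}\label{lem:symbol}
In $m_0$ rounds, a node can send two letters using only vectors in the unit ball. Conditionally on the history before these rounds, a given out-neighbor receives a given letter incorrectly with probability at most $2^{-144q}$.
\end{lemma}
\begin{proof}
Take a maximal subset of the unit ball with pairwise distances at least $2^{-q}$. The balls of radius $2^{-q}$ around its points cover the unit ball, so by volume it has at least $2^{qN}$ points. Assign distinct points to the symbols.

In one block, the sender transmits the point $l=\lceil128(1+\omega)\rceil$ times. The receiver averages and picks the nearest assigned point. The errors are martingale differences, so the average has mean squared error at most $\omega/l$. Since $8^q\omega\le8(1+\omega)$, Markov's inequality bounds the conditional probability of a wrong block by $4\cdot4^q\omega/l\le2^{-q}/4$.

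Use $300$ blocks per symbol and take the most frequent result. An error requires at least $150$ wrong blocks, which has probability at most $2^{300}(2^{-q}/4)^{150}=2^{-150q}$. A letter has ten symbols, and $10\cdot2^{-150q}\le2^{-144q}$. Two letters take $20\cdot300\,l=m_0$ rounds.
\end{proof}

Two letters per slot suffice, one for $\up_i$ and one for $\down_i$. Arcs of $\mathcal H$ inside a node are noiseless. The next lemma is the standard existence of tree codes \cite{schulman}, with a proof for our parameters.

\begin{lemma}\label{lem:tree}
There is an encoding of action sequences whose $t$-th letter depends only on the first $t$ actions, with the following property. If two sequences of length $t$ have longest common prefix of length $t-e$, with $e\ge1$, then their encodings differ in more than $e/2$ of the last $e$ letters.
\end{lemma}
\begin{proof}
Identify the letters with the field $\mathbb F$ of size $2^{10qN}$. Embed the $2^{qN}+2$ actions in an additive subgroup $V$ of size $4^{qN}$. Draw $r_0,r_1,\dots$ independently and uniformly from $\mathbb F$. Encode a sequence $w$ by the letters $\sum_{s\le t}r_{t-s}w_s$.

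By additivity and shift invariance, it suffices that for every $e\ge1$, each $w\in V^e$ with $w_1\ne0$ has fewer than $e/2$ zero letters. The $t$-th letter of such a $w$ is $r_{t-1}w_1$ plus a function of $r_0,\dots,r_{t-2}$. So its $e$ letters are independent and uniform. The probability that some $w$ fails is at most
\[
\sum_{e\ge1}|V|^e\,2^e\,|\mathbb F|^{-e/2}\le\sum_{e\ge1}4^{-e}<1.\qedhere
\]
\end{proof}

\subsection{Analysis for the simulation}

Consider a protocol on $\mathcal H$ whose steps are defined for all possible readings. Attach an independent seed to each pair of a process and a finite list of readings. The seed supplies the samples and coins for the last step of that list. Algorithm~\ref{alg:tmc} reveals a seed when its list first occurs. Thus each sample is used once, and a node evaluates at most $m$ gradients per slot.

The same seeds define a {\em true run}, in which all symbols are delivered correctly. Each of its steps uses new seeds, so it has the law of the noiseless protocol. Let $S^*_v$ and $O^*_v$ be the infinite sequences read and emitted by $v$ in the true run.

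\begin{lemma}\label{lem:sim}
Let $M\ge\tau$. With probability at least $1-2^{-2M}$, after $2M$ slots every process $v$ has $\operatorname{lcp}(S_v,S_v^*)\ge M$.
\end{lemma}
\begin{proof}
{\em Step 1: progress in one slot.}
Give a list $S$ at process $v$ the score $\phi(S)=2\operatorname{lcp}(S,S^*_v)-|S|$. Score strings of emitted symbols against $O^*_v$ in the same way. Appending or deleting one entry changes a score by exactly one. Let $O_v$ be the string emitted along $S_v$. Correct readings give correct symbols, so $\phi(O_v)\ge\phi(S_v)$.

If one action takes $S$ to $S'$ with target $S^+$, then
\begin{equation}\label{eq:move}
\phi(S')\ge\min\{\phi(S)+1,\ \phi(S^+)\}.
\end{equation}
This is clear if the action is \textsf{hold} or the score rises. If appending lowers the score, then $S'$ is an incorrect prefix of $S^+$, so $\phi(S^+)\le\phi(S')$. If deleting lowers the score, then $S$ is a prefix of $S_v^*$ but not of $S^+$. In that case $\phi(S^+)\le\operatorname{lcp}(S^+,S_v^*)\le|S|-1=\phi(S')$.

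Let $c=\min_u\operatorname{lcp}(\hat O_{uv},O_u^*)$, attained at $u_0$. The first $c+1$ entries of $S^+$ are correct, and $|S^+|\le1+|\hat O_{u_0v}|$. Hence
\begin{equation}\label{eq:target}
\phi(S^+)\ge1+\min_u\phi(\hat O_{uv}).
\end{equation}

{\em Step 2: the effect of wrong decoding.}
Let $\psi_v(t)=t-\phi(S_v(t))$, where $S_v(t)$ is the list after slot $t$. Suppose that after slot $t$, the actions of $u$ and their decoding by $v$ have longest common prefix of length $t-e_u$. Then $\hat O_{uv}(t)$ arises from $O_u(t-e_u)$ by $e_u$ actions, so $\phi(\hat O_{uv}(t))\ge\phi(S_u(t-e_u))-e_u$. With \eqref{eq:move} and \eqref{eq:target}, this gives
\begin{equation}\label{eq:rec}
\psi_v(t+1)\le\max\Big\{\psi_v(t),\ \max_u\big(\psi_u(t-e_u)+2e_u\big)\Big\}.
\end{equation}
Moreover, at least $e_u/4$ letters on the arc $u\to v$ were received incorrectly in the slots $(t-e_u,t]$. Indeed, the true and decoded encodings agree before these slots. Within them they differ in at least $e_u/2$ letters, and the received word is at least as close to the decoded one.

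{\em Step 3: charging to a trail.}
A {\em trail} to $(v,t)$ is a walk in $\mathcal H$ ending at $v$, with arcs $a_1,\dots,a_l$ ($l\ge0$), together with integers $0=t_0<t_1<\dots<t_l\le t$. Its weight is the sum over $j$ of the number of incorrect letters on $a_j$ in the slots $(t_{j-1},t_j]$. Let $w_v(t)$ be the largest weight of a trail to $(v,t)$. It is nondecreasing in $t$.

Extending a trail to $(u,t-e_u)$ by the arc $u\to v$ and the time $t+1$ shows that $w_v(t+1)\ge w_u(t-e_u)+e_u/4$. Since $\psi_v(0)=0$, induction on \eqref{eq:rec} gives $\psi_v(t)\le8w_v(t)$.

{\em Step 4: counting trails.}
Follow $\mathcal H$ backward from $\up_1$. The walk descends the inward tree to some $\up_i$ and moves to $\down_i$. From there it is forced through $\down_1$ and the delay line back to $\up_1$. Such a loop is determined by $i$ and has more than $\tau$ arcs. From any other process there are likewise at most $n$ backward routes to the first visit of $\up_1$.

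Put $t=2M\ge\tau$. For each length $l\le t$, at most $n^{t/\tau+2}\le2^{3qt}$ walks of that length end at a given process. There are $2n+\tau\le2^{3qt}$ processes and $2^t$ sets $\{t_1,\dots,t_l\}$. So there are at most $2^{7qt}$ trails in all.

A fixed trail involves at most one letter per slot. By Lemma~\ref{lem:symbol} and successive conditioning, its weight is at least $t/16$ with probability at most $2^t\,2^{-144qt/16}\le2^{-8qt}$. Thus, outside an event of probability $2^{-qt}\le2^{-2M}$, all weights are below $t/16$. Then $\psi_v(t)\le t/2$, and so $\operatorname{lcp}(S_v,S_v^*)\ge\phi(S_v)\ge M$ for every $v$.
\end{proof}

\section{Analysis for Algorithm~\ref{alg:mc}}\label{sec:mc}

\begin{lemma}\label{lem:hash}
For every $\nu\ge0$, there is an additive map $h_\nu$ from $\Z^N$ to the integers modulo $Q=|\Sigma|^{b_\nu}$ that is injective on $\mathcal B_\nu$.
\end{lemma}
\begin{proof}
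Put $R=2^{\nu+2}n\ge8$. A difference $\uu$ of two points of $\mathcal B_\nu$ has $\ell_1$ norm at most $RN$. The number of such integer vectors is at most $2^N\binom{RN+N}{N}\le(2e(R+1))^N\le(8R)^N$.

Let $h_\nu(\uu)=\langle\bm a,\uu\rangle\bmod Q$, with $\bm a$ uniform modulo $Q$. If $u_j\ne0$, conditioning on the other coordinates of $\bm a$ gives
\[
\Pr(h_\nu(\uu)=0)\le\gcd(u_j,Q)/Q\le RN/Q\le R^N/Q.
\]
So a suitable $\bm a$ exists if $Q>(8R^2)^N$. This holds because $qb_\nu=10(\nu+1)q\tau>7+2\nu+2\log_2n=\log_2(8R^2)$.
\end{proof}

The decoding in Algorithm~\ref{alg:mc} can be wrong without anyone noticing. The next lemma shows that the resulting error is at most a constant times the noise that caused it.

\begin{lemma}\label{lem:error}
Let $d_k=\|\hg_k-\nabla f(\x_k)\|$. Then $\E d_k^2\le169\left(\dfrac{\epsilon^2}{2}+\dfrac{4\sigma^2}{nB}\right)$ for $0\le k<K$.
\end{lemma}
\begin{proof}
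Write $\nabla_k=\nabla f(\x_k)$, $\bar{\bm g}_k=\frac1n\sum_i\bm g^{(i)}_k$ and $\bm y_k=\frac{\epsilon}{n\sqrt N}\sum_i\uu^{(i)}_k$. Rounding gives $\|\bm y_k-\bar{\bm g}_k\|\le\epsilon/2$. At the index $\pi(0)=-K$, set $\nabla_{-K}=\bm y_{-K}=\hg_{-K}=\bm0$. For every $k\ge0$,
\begin{align}
&\|\nabla_k-\nabla_{\pi(k)}\|\le2^{\nu_k}\epsilon,\qquad\|\hg_k-\hg_{\pi(k)}\|\le2^{\nu_k+1}\epsilon,\label{eq:inc}\\
&\|\bm y_k-\hg_{\pi(k)}\|\le2^{\nu_k+1}\epsilon\ \Longrightarrow\ \hg_k=\bm y_k.\label{eq:dec}
\end{align}
For $k\ge1$, the first inequality holds because each move has length at most $\epsilon/L$. For $k=0$, it follows from $\|\nabla_0\|\le\sqrt{2L\Delta}=\sqrt{2K}\epsilon\le K\epsilon$. The second inequality holds because $\uu\in\mathcal B_\nu$. Implication \eqref{eq:dec} follows from Lemma~\ref{lem:hash}.

Fix $k$ and consider the chain $k,\pi(k),\pi(\pi(k)),\dots,0$. Its levels increase strictly. Let $Y$ be the largest value of $\|\bm y_a-\nabla_a\|$ on the chain. We claim that $d_k\le13Y$.

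If $\hg_k=\bm y_k$, this is immediate. Otherwise let $a$ be the smallest index on the chain with $\hg_a\ne\bm y_a$. Then $\hg_{\pi(a)}=\bm y_{\pi(a)}$. By \eqref{eq:dec} and \eqref{eq:inc},
\[
2^{\nu_a+1}\epsilon<\|\bm y_a-\bm y_{\pi(a)}\|\le2^{\nu_a}\epsilon+2Y,
\]
so $2^{\nu_a}\epsilon<2Y$. The indices on the chain from $a$ to $k$ have distinct levels, all at most $\nu_a$. Adding \eqref{eq:inc} over them gives
\[
d_k\le\|\bm y_{\pi(a)}-\nabla_{\pi(a)}\|+\sum_{\nu=0}^{\nu_a}3\cdot2^\nu\epsilon\le Y+6\cdot2^{\nu_a}\epsilon\le13Y.
\]
Finally, the chain is deterministic and its levels are distinct. Summing over its indices $a$,
\[
\E Y^2\le\frac{\epsilon^2}2+2\sum_a\E\|\bar{\bm g}_a-\nabla_a\|^2
\le\frac{\epsilon^2}2+\frac{2\sigma^2}{nB}\sum_{\nu\ge0}\frac1{(\nu+1)^2}
\le\frac{\epsilon^2}2+\frac{4\sigma^2}{nB}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:opt}
The output of Algorithm~\ref{alg:mc} satisfies $\E\|\nabla f(\hat\x)\|^2\le1548\,\epsilon^2+12168\,\sigma^2/(nB)$.
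\end{lemma}
\begin{proof}
By smoothness, $f(\x_{k+1})\le f(\x_k)-\gamma\|\hg_k\|+\gamma d_k+L\gamma^2/2$. Let $\bar d=\frac1K\sum_kd_k$. Summing over $k$ and using $\Delta/(\gamma K)=L\gamma=\epsilon$ gives
\[
\frac1K\sum_k\|\hg_k\|\le\tfrac32\epsilon+\bar d.
\]
Let $I$ be the selected half of the indices. For $k\in I$, the norm $\|\hg_k\|$ is at most twice this average. Hence $\|\nabla f(\x_k)\|\le3\epsilon+2\bar d+d_k$, and
\[
\frac2K\sum_{k\in I}\|\nabla f(\x_k)\|^2\le27\epsilon^2+12\bar d^{\,2}+\frac6K\sum_kd_k^2\le27\epsilon^2+\frac{18}K\sum_kd_k^2.
\]
Take expectations and apply Lemma~\ref{lem:error}.
\end{proof}

\section{Analysis for Algorithm~\ref{alg:tmc}}\label{sec:tmc}

\begin{lemma}\label{lem:schedule}
Algorithm~\ref{alg:mc} with $B=m\tau$ can be run as a protocol on $\mathcal H$ with $M=130K\tau$ steps. The protocol is defined for arbitrary readings, and its outputs always lie within $K\gamma$ of $\x_0$.
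\end{lemma}
\begin{proof}
The process $\up_i$ does all the computation of node $i$. Every other process repeats the symbol it reads, and emits zero in the first step.

Suppose each node holds a number with $b$ digits in base $|\Sigma|$. The numbers are added starting from the least significant digit. Let $p_i\le D$ be the depth of $i$ in the inward tree. In step $j+D-p_i$, the process $\up_i$ reads digit $j$ from each child. It adds these to its own digit $j$ and its carry, emits the resulting digit, and keeps the new carry. The last digit of the sum modulo $|\Sigma|^b$ leaves $\up_1$ in step $b+D$. It passes through the delay line and the outward tree, and every $\up_i$ has read it by step $b+2D+\tau+2\le b+3\tau$.

An iteration of level $\nu$ thus takes $(\nu+1)^2\tau+b_\nu+3\tau\le14(\nu+1)^2\tau$ steps. For $\nu<J$, there are $K/2^{\nu+1}$ iterations of level $\nu$. Therefore
\[
\sum_k(\nu_k+1)^2\le(J+1)^2+K\sum_{j\ge1}j^22^{-j}\le3K+6K=9K.
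\]
Node 1 announces the rank of the output among the selected iterates by one more addition, in which the other nodes hold zero. This takes at most $J+3\tau\le4K\tau$ steps. The total is at most $130K\tau$, and we pad with idle steps.

The schedule is fixed in advance, and the rank is read modulo $K/2$. Whatever its readings, a process therefore outputs a point reached from $\x_0$ by fewer than $K$ moves of length at most $\gamma$.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:upper}}
\begin{proof}
There are $2M$ slots of $2m$ rounds, or $520Km\tau$ rounds in total. By Lemma~\ref{lem:sim}, with probability at least $1-2^{-2M}$ every node outputs the point $\hat\x$ of the true run. In all cases, each output and the average of the outputs lie within $K\gamma$ of $\x_0$. There $\|\nabla f\|\le\|\nabla f(\x_0)\|+K\epsilon\le2K\epsilon$. Hence
\[
\E\|\nabla f(\x^{(i)}_{\rm out})\|^2\le\E\|\nabla f(\hat\x)\|^2+4K^2\epsilon^2\,2^{-2M}\le\E\|\nabla f(\hat\x)\|^2+\epsilon^2,
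\]
and the same holds for the average. Now apply Lemma~\ref{lem:opt} with $B=m\tau$ and $\epsilon^2=L\Delta/K$.
\end{proof}

\noindent{\bf Proof of Corollary~\ref{cor:rate}}
\begin{proof}
If $\omega\le1$, then $(1+\omega)/q\le6/\log_2(1+1/\omega)$. If $\omega\ge1$, then $(1+\omega)/q\le2\omega\le2/\ln(1+1/\omega)$. In both cases $m_0\tau\lesssim\Lambda$, so $L\Delta\min\{1,1/K_*\}\lesssim\mathcal R$.

If $K_*<2$, the claim follows from $\|\nabla f(\x_0)\|^2\le2L\Delta$. Otherwise $K\ge K_*/2$, $m\ge m_0$ and $m\tau\ge T/(1040K)$. By the definition of $K_*$,
\[
\frac{\sigma^2}{nm\tau}\le\frac{1040K_*\sigma^2}{nT}\le\frac{1040L\Delta}{K_*}.
\]
So both terms in Theorem~\ref{thm:upper} are $O(L\Delta/K_*)$.
\end{proof}

The comparison in Table~\ref{tab} uses the usual Chebyshev bound on the diameter \cite{cfm}.

\begin{lemma}\label{lem:gap}
If $G$ supports a matrix $W$ with $g>0$, then $\Lambda\le(1+\omega)(D+\ln n)\lesssim(1+\omega)\log n/\sqrt g$. The first inequality holds for every $G$.
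\end{lemma}
\begin{proof}
The first inequality follows from $\ln(1+1/\omega)\ge1/(1+\omega)$. Put $r=1-g/4$, and let $\mathsf T_k$ be the Chebyshev polynomial of degree $k$. The nontrivial eigenvalues of $W'=(I+W)/2$ lie in $[0,r]$. So $\mathsf T_k(W'/r)/\mathsf T_k(1/r)$ is within $1/\mathsf T_k(1/r)\le2(1+\sqrt g/2)^{-k}$ of $\bm1\bm1^\top/n$ in operator norm. For some $k\lesssim\log n/\sqrt g$ this is below $1/n$. A polynomial of degree $k$ in $W$ then has no zero entry, which forces $D\le k$.
\end{proof}

\section{Why can no algorithm be faster?}\label{sec:low}

Take $\x_0=\bm0$. We use the {\em erasure compressor}. With probability $p=1/(1+\omega)$, all out-neighbors of the sender receive $\z/p$, and otherwise they receive $\bm0$. It is unbiased and has variance $\omega\|\z\|^2$. The erasure patterns of different rounds are independent and identically distributed. We reveal all erasures to all nodes in advance, which in particular gives them feedback. We count the outputs as gradient queries in round $T+1$.

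Write $(i,s)\to(j,t)$ if $s<t$ and there are a path $i=i_0,\dots,i_d=j$ in $G$ ($d\ge0$) and rounds $s\le s_1<\dots<s_d<t$ such that the message of $i_{l-1}$ in round $s_l$ is not erased, for each $l$. This relation is transitive. It is preserved when $s$ decreases or $t$ increases.

\subsection{A chain with hidden coordinates}

In this section $K$ denotes the length of the chain. Let $N=KP$ and split $\x$ into blocks $\x^{[1]},\dots,\x^{[K]}\in\R^P$. Let $\theta$ be uniform in $\{1,\dots,P\}^K$, and let $\bm e_1,\dots,\bm e_P$ be the standard basis of $\R^P$. Fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,1/16]$ and $0$ on $[1/4,\infty)$. Put $\beta(s)=\int_{-\infty}^s\min\{1,(2-|u|)_+\}\,du\in[0,3]$. Define $a_0=1$ and
\[
a_k(\x)=\chi\big(\|\x^{[k]}-\bm e_{\theta_k}\|^2\big),\qquad
\ell_k(\x)=-a_{k-1}(\x)\,\beta\big(\langle\bm e_{\theta_k},\x^{[k]}\rangle\big),\qquad
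\Phi_\theta(\x)=\tfrac12\|\x\|^2+\sum_{k=1}^K\ell_k(\x).
\]
Set $\ell_{K+1}=0$. We say that $\x$ {\em opens gate} $k$ if $\|\x^{[k]}-\bm e_{\theta_k}\|\le1/2$. If it does not, then $\nabla\ell_{k+1}(\x)=\bm0$. A given point opens gate $k$ for at most one value of $\theta_k$.

\begin{lemma}\label{lem:chain}
There is an absolute constant $c_0$ such that the sum of the $\ell_k$ over odd $k$, and the sum over even $k$, have $c_0$-Lipschitz gradients of norm at most $c_0\sqrt K$. Moreover, $\Phi_\theta(\bm0)-\inf\Phi_\theta\le3K$, and $\|\nabla\Phi_\theta(\x)\|\ge1/8$ whenever $\x$ does not open gate $K$.
\end{lemma}
\begin{proof}
Each $\ell_k$ is a product of two functions whose values, gradients and gradient Lipschitz constants are bounded by absolute constants. Terms of the same parity depend on disjoint blocks. This gives the first claim. The second follows from $-3\le\ell_k\le0$.

For the third, let $k$ be the first index such that $\bm w=\x^{[k]}-\bm e_{\theta_k}$ has norm above $1/4$. Then $a_{k-1}(\x)=1$. The gradient of $\ell_{k+1}$ in block $k$ is a nonnegative multiple of $\bm w$, because $\chi'\le0$ and $\beta\ge0$. With $s=\langle\bm e_{\theta_k},\x^{[k]}\rangle$, we get
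\[
\langle\nabla_{[k]}\Phi_\theta(\x),\bm w\rangle\ge\|\x^{[k]}-s\bm e_{\theta_k}\|^2+(s-\beta'(s))(s-1).
\]
The last term is at least $(s-1)^2$ for $s\ge-1$. It is at least $-s(1-s)\ge(s-1)^2/2$ for $s<-1$. So the right side is at least $\|\bm w\|^2/2$, and $\|\nabla\Phi_\theta(\x)\|\ge\|\bm w\|/2\ge1/8$.
\end{proof}

A node opens a gate in a round if its query in that round does. For $2\le k\le K$ and a set $V$ of nodes, define the event $\mathcal E_k(V)$ as follows: whenever a node $j$ opens gate $k$ in a round $t\le T+1$, some $i\in V$ opens gate $k-1$ in a round $s$ with $(i,s)\to(j,t)$.

\begin{lemma}\label{lem:info}
Let $f_j=r_j+\sum_kc_{jk}\ell_k$, with exact gradients. Here the $c_{jk}$ are fixed numbers, and $\theta$ is independent of the collection of functions $r_j$, coins and erasures. If $c_{jk}=0$ for all $j\notin V$, then $\mathcal E_k(V)$ fails with probability at most $n(T+1)/P$.
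\end{lemma}
\begin{proof}
Run the algorithm a second time, with the same coins and erasures, after deleting the terms $c_{jk}\ell_k$ and $c_{j,k+1}\ell_{k+1}$ from every $f_j$. This run is independent of $\theta_k$. With probability at least $1-n(T+1)/P$, none of its queries opens gate $k$. Assume that this is so.

Call $(i,s)$ a source if $i\in V$ opens gate $k-1$ in round $s$ of the original run. Call $(j,t)$ exposed if $(i,s)\to(j,t)$ for some source. We show by induction on $t$ that if $(j,t)$ is not exposed, then $j$ has the same information at the start of round $t$ in both runs.

This is clear for $t=1$. For $t>1$, that information is determined by the information and oracle answers at the pairs $(j',t-1)$, where $j'$ is $j$ or an in-neighbor not erased in round $t-1$. Each such pair satisfies $(j',t-1)\to(j,t)$, so it is neither exposed nor a source. By induction its query is the same in both runs. That query does not open gate $k$, so $\nabla\ell_{k+1}$ vanishes there. Since the pair is not a source, $c_{j'k}\nabla\ell_k$ vanishes too. The answers therefore agree, which completes the induction.

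Thus a pair that is not exposed makes the same query as in the second run, and does not open gate $k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
It suffices to prove the lower bounds $\min\{L\Delta,\sigma\sqrt{L\Delta/(nT)}\}$ and $L\Delta\min\{1,\Lambda/T\}$ separately, up to constants.

{\em The stochastic term.}
We use Theorem~3 of \cite{arjevani}, which gives absolute constants $c,c'>0$ with the following property. For $\varepsilon\le c'\sqrt{L\Delta}$, there are a distribution over $L$-smooth functions with initial gap at most $\Delta$ and an unbiased oracle of variance at most $\sigma^2$, on which every randomized algorithm needs at least $cL\Delta\sigma^2/\varepsilon^4$ queries to reach $\E\|\nabla f\|\le\varepsilon$.

Give this function to every node, and let the compressor be the identity. One machine can simulate the network with $nT$ queries. Choose $\varepsilon^2$ to be a small constant times $\min\{L\Delta,\sigma\sqrt{L\Delta/(nT)}\}$ and apply Jensen's inequality. This proves the first bound in both (a) and (b).

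{\em Reduction for the network term.}
We construct below random local functions with average $\Phi_\theta$, such that with probability at least $1/2$ no output opens gate $K$. Let $c_1\ge1+2c_0$ be a constant. Replace each $f_j(\x)$ by $(L\eta^2/c_1)f_j(\x/\eta)$, where $\eta^2=c_1\Delta/(3KL)$. By Lemma~\ref{lem:chain}, the new average is $L$-smooth with initial gap at most $\Delta$, and
\[
\E\|\nabla f(\x^{(i)}_{\rm out})\|^2\ge\frac12\cdot\frac{L^2\eta^2}{64c_1^2}=\frac{L\Delta}{384c_1K}.
\]
Some fixed instance then satisfies the same bound. So it is enough to achieve $K=O(1+T/\Lambda)$.

We take $P=8n^2K(T+1)$ and use the following consequence of Hoeffding's inequality. Let $1=t_0<t_1<\cdots$ have independent increments, each exceeding $y>0$ with probability at least $1/2$. Then
\begin{equation}\label{eq:renew}
\Pr(t_l>T+1)\ge3/4\qquad\text{for }l=16+\lceil16T/y\rceil.
\end{equation}
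Indeed, at least $l/4$ of the first $l$ increments exceed $y$ with probability at least $1-e^{-l/8}$.

{\em Part (a): every node must be heard.}
Let $w=(w_{j\vartheta})$, indexed by nodes $j$ and by $\vartheta\in\{1,\dots,P\}^K$, be a standard Gaussian vector on the subspace where $\sum_jw_{j\vartheta}=0$ for all $\vartheta$. It is independent of everything else. Put $A=8n^2K$. For a node $v$, let $\mathbb P_v$ be the law under which
\[
f_j=\sum_\vartheta z_{j\vartheta}\Phi_\vartheta,\qquad z_{j\vartheta}=Aw_{j\vartheta}+n\,\mathbf 1\{j=v,\ \vartheta=\theta\}.
\]
Under each of these laws, $f=\Phi_\theta$. Under $\mathbb P_v$, Lemma~\ref{lem:info} applies with $V=\{v\}$.

Given $\theta$, the laws of $z$ under $\mathbb P_v$ and $\mathbb P_1$ are Gaussians on the same affine subspace. They have variance $A^2$ in each of its directions, and their means are at most $\sqrt2n$ apart. By Pinsker's inequality, their total variation distance is at most $n/A$. The events $\mathcal E_k(\{v\})$ are determined by $\theta$, $z$, the coins and the erasures. So under $\mathbb P_1$, they hold for all $k$ and $v$ together with probability at least
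\[
1-nK\left(\frac{n(T+1)}P+\frac nA\right)=\frac34.
\]
We use the instance $\mathbb P_1$.

Let $t_0=1$, and let $t_{l+1}$ be the first $t$ such that $(u,t_l)\to(v,t)$ for all nodes $u,v$. On the above event, no node opens gate $2l+1$ before round $t_l$. This is trivial for $l=0$. For the inductive step, suppose gate $2l+3$ is opened in round $t$. Then every $v$ opened gate $2l+2$ in some round $s_v<t$. In turn, every $u$ opened gate $2l+1$ in some round $s\ge t_l$ with $(u,s)\to(v,s_v)$. Hence $(u,t_l)\to(v,t)$ for all $u,v$, and $t\ge t_{l+1}$.

The increment $t_{l+1}-t_l$ is determined by the erasures in the rounds $[t_l,t_{l+1})$, so the increments are independent and identically distributed. We choose the erasures so that each increment exceeds $y=\Lambda/4$ with probability at least $1/2$.
\begin{itemize}
\item Suppose $(1+\omega)D\ge\Lambda/2$. In each round, erase all messages or none. An increment must contain $D$ rounds without erasure. By Markov's inequality, it is at most $y$ with probability at most $py/D\le1/2$.
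\item Otherwise $y\le\ln n/\ln(1+1/\omega)$, so $(1-p)^y\ge1/n$. Erase the nodes independently. Every node must transmit successfully during an increment. So the increment is at most $y$ with probability at most $(1-1/n)^n\le1/2$.
\end{itemize}
Take $l$ from \eqref{eq:renew} and $K=2l+1=O(1+T/\Lambda)$. With probability at least $1/2$, no output opens gate $K$.

{\em Part (b): two distant sets.}
Call the two sets $V_0$ and $V_1$, and read their indices modulo two. Put
\[
f_j=\tfrac12\|\x\|^2+\sum_{k:\ j\in V_k}\frac n{|V_k|}\ell_k.
\]
Then $f=\Phi_\theta$, each $f_j$ is $(1+\kappa c_0)$-smooth, and $\|\nabla f_j-\nabla f\|\le(\kappa+2)c_0\sqrt K$. Choose $c_1=(1+(\kappa+2)c_0)^2$. After rescaling, each $f_j$ is $L$-smooth and $\zeta^2\le L^2\eta^2K/c_1\le L\Delta$.

Erase the nodes independently. By Lemma~\ref{lem:info}, all the events $\mathcal E_k(V_k)$ hold with probability at least $3/4$. Put $d=\lceil D/\kappa\rceil$ and $t_0=1$. Let $t_{l+1}$ be the first $t$ such that $(u,t_l)\to(v,t)$ for some $u,v$ at distance at least $d$. On these events, induction on $k$ shows that no node of $V_{k+1}$ opens gate $k$ before round $t_{k-1}$. Applying $\mathcal E_K(V_K)$, no node at all opens gate $K$ before round $t_{K-2}$.

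The increments are again independent. There are at most $n\kappa^d$ walks with $d$ arcs in $G$, and $n\le(1+\kappa)^D\le(1+\kappa)^{\kappa d}$. Put $y=d/(2e\kappa(1+\kappa)^\kappa p)$. An increment is at most $y$ with probability at most
\[
n\kappa^d\binom{\lfloor y\rfloor}{d}p^d\le\left(\frac{e\kappa(1+\kappa)^\kappa py}{d}\right)^d\le\frac12.
\]
Since $\Lambda\le(1+\omega)(D+\ln n)$ and $\ln n\le D\ln(1+\kappa)$, the ratio $\Lambda/y$ is bounded in terms of $\kappa$ alone. Take $l$ from \eqref{eq:renew} and $K=l+2$. Then $K=O(1+T/\Lambda)$ with a constant depending only on $\kappa$, and with probability at least $1/2$ no output opens gate $K$.
\end{proof}

\end{document}
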